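# Credible Intervals with Frequentist Coverage from Deep Gaussian Processes: Bernstein–von Mises Theorem and a Sharp Smoothness Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep Gaussian processes (deep GPs) are valued for their error bars, but the known contraction rates do not say whether these error bars are correct. We prove a semiparametric Bernstein–von Mises (BvM) theorem for compositions of rescaled Matérn processes of any fixed depth and width. Every layer is random, and no layer is assumed identifiable. For $d$ inputs and a regression function of smoothness $\beta$, we show that (1) if $\beta>1+d/2$ and the critical points are nondegenerate with distinct values, credible intervals for all smooth linear functionals have asymptotically exact coverage and efficient length; and (2) the threshold $1+d/2$ cannot be lowered for uniform coverage. Below it, the coverage of a two-layer model can tend to zero, although its contraction exponent does not involve $d$. The proof moves the posterior along deformations of the input and output spaces, which act on the regression function in the same way whatever the hidden layers are.

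## 1 Introduction

A deep GP is a composition of independent Gaussian processes [7]. It can learn a low-dimensional representation of its input, and on compositional regression functions it attains rates that no centered Gaussian process prior attains [9, 12]. It also supplies a posterior distribution. A user who wants the average response in a target population, or the variance explained by the inputs, can read a credible interval from posterior samples. Whether this interval has its stated coverage has remained open.

Two obstacles separate this question from its shallow counterpart. The first is the *bottleneck*. The usual proof of a BvM theorem shifts the regression function by $a/\sqrt n$, where $a$ is the representer of the functional, and checks that the prior hardly changes. The last layer of a deep GP can only add functions of the hidden representation, and in general $a$ is not one of these. The second is *non-identifiability*. One could shift a hidden layer instead, but the required shift involves derivatives of the layers above it, which the data do not determine.

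We address both obstacles with one construction. Composing each first-layer unit with the map $x\mapsto x+\delta u(x)$ changes the regression function $f$ by $\delta\,u\cdot\nabla f$, to first order in $\delta$. Applying $y\mapsto y+\delta\varphi(y)$ to the output changes it by $\delta\,\varphi(f)$. Neither expression involves a hidden layer. Once $f$ and $\nabla f$ concentrate around the truth $f_0$ and its gradient, it remains to solve the deterministic equation
$$a=u\cdot\nabla f_0+\varphi\circ f_0. \tag{1}$$

**Summary of Contributions.** We answer two questions. (1) *Validity*: when is a deep GP credible interval also a confidence interval? We prove a BvM theorem in total variation whenever (1) has a sufficiently smooth solution (Theorem 2). Such a solution exists for every smooth $a$ if $f_0$ has smoothness $\beta>1+d/2$ and nondegenerate critical points with distinct values (Proposition 1). All assumptions concern the prior and the truth, and none concerns the posterior. (2) *Dimension*: does depth remove the input dimension from inference, as it does from estimation? It does not. For $\beta<1+d/2$ we construct truths without critical points on which the posterior misses a fixed smooth functional by polynomially more than $n^{-1/2}$ (Theorem 3). To our knowledge, these are the first BvM theorem and the first failure of coverage established for a deep GP.

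**Related Work.** Posterior contraction for deep GPs was proved by Finocchio and Schmidt-Hieber [9], Bachoc and Lagnoux [2], Abraham and Deo [1], and Castillo and Randrianarisoa [5]. We rescale the amplitudes as in [1, 16]. Semiparametric BvM theorems for a single Gaussian process are due to Castillo [3] and Castillo and Rousseau [6], and examples of harmful prior bias appear in [4, 6]. Monard, Nickl and Paternain [16] treat nonlinear images of a Gaussian process under injectivity conditions, which compositions violate. Rosa [18] derives semiparametric BvM theorems from Stein's method, and we also conclude with a Stein identity.

For neural networks, Wang and Ročková [22] and Liu [15] give BvM statements, and credible sets are studied in [10, 23]. Liu works with the input gradient, which is identified although the weights are not, and deduces concentration for it from concentration for $f$. We use this step too, and prove it by interpolation. In singularity theory, equation (1) is Mather's condition of infinitesimal stability, and its solvability for infinitely smooth functions is classical [13, Ch. III].

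## 2 Background

**Regression Model.** Let $\mathbb T=\mathbb R/2\pi\mathbb Z$ and $d\ge2$. We identify functions on $\mathbb T^t$ with periodic functions on $\mathbb R^t$. The input space $\mathcal X\subset\mathbb T^d$ is a product of $d$ factors, each a closed arc or the whole circle. We observe
$$Y_i=f_0(X_i)+\xi_i,\qquad i=1,\dots,n,$$
where $X_i\sim\mu$ and $\xi_i\sim N(0,1)$ are all independent. The density of $\mu$ on $\mathcal X$ is bounded above and away from zero. Unmarked norms and inner products are those of $L^2(\mu)$.

**Deep Gaussian Process Prior.** An *architecture* is a finite ordered list of units. The first $r\ge1$ units form the first layer, and each takes $x$ as its input. Every later unit takes the outputs of a nonempty set of earlier units. The last unit, which is not in the first layer, outputs $f(x)$. Unit $v$ has $t_v$ inputs and computes a function $g_v:\mathbb T^{t_v}\to\mathbb R$.

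Let $(e_k)_{k\in\mathbb Z^t}$ be the real trigonometric orthonormal basis for the uniform probability measure on $\mathbb T^t$. For $g=\sum_k c_ke_k$, put $\|g\|_{H^\alpha}^2=\sum_k(1+|k|^2)^\alpha c_k^2$. Fix $\rho>0$ and set
$$\alpha_v=\rho t_v,\qquad K=n^{1/(2\rho+1)},\qquad \epsilon=K^{-\rho}=n^{-\rho/(2\rho+1)}.$$
Then $n\epsilon^2=K$ and $\sqrt n=K^{\rho+1/2}$.

The prior $\Pi$ draws an architecture from a fixed finite list, with fixed positive probabilities. It then draws independent periodic Matérn processes
$$g_v=K^{-1/2}\sum_{k}(1+|k|^2)^{-\alpha_v/2}Z_{v,k}\,e_k,\qquad Z_{v,k}\overset{\text{iid}}{\sim}N(0,1).$$
The posterior $\Pi_n$ has density proportional to $e^{\ell}$ with respect to $\Pi$, where $\ell=-\frac12\sum_i(Y_i-f(X_i))^2$. We write $E_n$ for posterior expectation.

**Bernstein–von Mises Property.** For $\psi(f)=\langle a,f\rangle$, define
$$\sigma=\|a\|,\qquad\hat\psi=\psi(f_0)+\frac1n\sum_{i=1}^n\xi_i\,a(X_i).$$
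For example, the average response under a given target distribution has $a$ equal to the density of that distribution with respect to $\mu$. The variance $\sigma^2$ is then the efficiency bound of the unrestricted regression model.

**Definition 1 (BvM Property).** *The posterior has the BvM property for $\psi$ if the total variation distance between $N(0,\sigma^2)$ and the law of $\sqrt n(\psi(f)-\hat\psi)$ under $\Pi_n$ tends to zero in probability.*

## 3 Deep GP Inference with Frequentist Guarantees

We make two assumptions throughout.

**Assumption 1 (Smoothness of the Units).** *Every unit of every listed architecture has $\alpha_v>t_v+3/2$.*

**Assumption 2 (Compositional Truth).** *The function $f_0$ is computed by a listed architecture, with units satisfying $\|g_{0,v}\|_{H^{\alpha_v}}\le R_0$.*

Assumption 1 implies $\rho>1$. It holds at every depth and width when $\rho>5/2$. The representation in Assumption 2 need not be unique. On a product of arcs the true first layer may simply copy the coordinates, so sparse compositions of the kind studied in [19] are included.

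The functions $f_0$, $a$ and $u$ may depend on $n$, provided that the stated bounds hold with fixed constants. Our conclusions are therefore uniform over the corresponding classes.

### 3.1 Concentration of the Function and Its Gradient

**Theorem 1 (Posterior Concentration).** *There is a constant $M$ such that, in probability,*
$$\Pi_n\big(\|f-f_0\|\le M\epsilon,\ \ \|\nabla(f-f_0)\|\le M\epsilon^{1/2}\big)\to1.$$

The proof, in Appendix A, uses standard tools. The rate $\epsilon$ is that of estimating a single $t$-variate function of smoothness $\rho t$, which is the form of the compositional rate in [19]. The theorem makes no claim about individual units, and none will be needed.

### 3.2 Coverage of Credible Intervals

**Theorem 2 (BvM for Deep GPs).** *Fix $s>d/2$ and $\varphi\in C_c^\infty(\mathbb R)$. Suppose that (1) holds on $\mathcal X$ for a vector field $u$ with $\|u\|_{H^s}\le R_0$, and that $\sigma\ge1/R_0$. Then the posterior has the BvM property for $\psi$, and $\sqrt n\,(E_n\psi(f)-\hat\psi)\to0$ in probability.*

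The proof is in Appendix B. By the theorem, the equal-tailed credible interval of level $1-\tau$ has endpoints
$$\hat\psi\pm z_{1-\tau/2}\,\sigma/\sqrt n+o_P(n^{-1/2}),$$
where $z_{1-\tau/2}$ is the normal quantile. Since $\sqrt n(\hat\psi-\psi(f_0))/\sigma$ is asymptotically standard normal, the coverage tends to $1-\tau$. The prior uses no knowledge of $a$ or $\mu$.

The next result says when (1) can be solved.

**Proposition 1 (Solvability).** *Let $\beta>1+d/2$, $f_0\in C^\beta(\mathbb T^d)$ and $a\in C^{\beta-1}(\mathbb T^d)$. Equation (1) has a solution on $\mathcal X$ with $\varphi\in C_c^\infty(\mathbb R)$ and $u\in H^s$, for some $s>d/2$, in each of the following cases.*

1. *$|\nabla f_0|\ge c>0$ on $\mathcal X\cap\{a\ne0\}$. Here $\varphi=0$, and $\|u\|_{H^s}$ is bounded in terms of $c$ and the two Hölder norms.*
2. *The critical points of $f_0$ in $\mathcal X$ have invertible Hessians and distinct values of $f_0$.*

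The proof is in Appendix C. In the second case, one posterior is calibrated for every nonzero linear functional with a smooth representer.

**Several Functionals and Nonlinear Functionals.** Appendix D extends Theorem 2 to the joint posterior of finitely many nonlinear functionals. One example is the explained variance $\operatorname{Var}_\mu f$, whose representer is $2(f_0-\int f_0\,d\mu)$. Here (1) holds with $u=0$. The credible interval is therefore valid for every nonconstant truth satisfying Assumption 2.

## 4 Sharpness of the Smoothness Threshold

The threshold in Proposition 1 involves the input dimension, even when $f_0$ depends on a single feature. We now show that this is a property of the posterior itself. Consider the two-unit architecture $f=g\circ h$, with $h:\mathbb T^d\to\mathbb R$ and $g:\mathbb T\to\mathbb R$.

**Theorem 3 (Failure of Coverage).** *Let $5/2<\rho\le\beta<1+d/2$. Use the two-unit architecture, and let $\mu$ be uniform on $\mathcal X=[-1,1]\times\mathbb T^{d-1}$. There are a fixed $b\in C^\infty(\mathbb T^d)$, constants $c,R_0>0$, and truths $f_0=f_{0,n}$ with the following properties. For large $n$, Assumption 2 holds, $\|f_0\|_{C^\beta}\le R_0$, and $|\nabla f_0|\ge1/2$ on $\mathcal X$. Moreover, in probability,*
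$$\Pi_n\big(\langle b,f\rangle\ge\langle b,f_0\rangle+n^{-1/2+c}\big)\to1.$$
*In particular, every equal-tailed credible interval of fixed level for $\langle b,f\rangle$ has coverage tending to zero.*

The proof is in Appendix E. For $\beta>1+d/2$, Theorem 2 and case 1 of Proposition 1 give asymptotically exact coverage uniformly over the class defined by these same conditions. Thus $1+d/2$ is the threshold for uniform coverage. Theorem 3 includes the tuning $\rho=\beta$, for which the posterior contracts at the one-dimensional rate $n^{-\beta/(2\beta+1)}$.

The failure comes from an interaction between the layers. The true feature and the true link oscillate at the same frequency. This frequency lies below the resolution of the univariate output unit and just above that of the $d$-variate first unit. The posterior smooths away the oscillation in the feature, and the product of the two oscillations leaves a bias at low frequency. The functional itself is easy to estimate, since $n^{-1}\sum_iY_ib(X_i)$ is $\sqrt n$-consistent.

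**Repair by a Skip Connection.** An additive path from the input to the output makes the classical shift of [3] available again.

**Proposition 2 (Additive Skip Connection).** *Replace $f$ in the prior by $f+g_*$, where $g_*$ is a further independent first-layer unit. Fix $s>d/2$. The conclusions of Theorem 2 then hold whenever $\|a\|_{H^s}\le R_0$ and $\sigma\ge1/R_0$, without condition (1).*

The proof is at the end of Appendix B.

## 5 Discussion and Future Directions

We have shown that a deep GP can have calibrated credible intervals without identifying any hidden layer. The argument needs only that the first and last layers absorb small deformations of the input and output. Its smoothness requirement is necessary for uniform coverage, so a contraction exponent free of $d$ does not by itself justify the error bars.

Several questions remain. Our prior averages over architectures, but $\rho$ is fixed and the amplitudes depend on $n$. Theorem 3 uses a sequence of truths in a fixed class and does not treat the endpoint $\beta=1+d/2$. Finally, a non-monotone link applied to a scalar feature produces whole hypersurfaces of critical points. For such truths, our results without a skip connection cover the functionals that satisfy (1), and we do not know the limit for the others.

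## Appendix A. Preliminaries and Proof of Theorem 1

Constants, including those implicit in $\lesssim$, do not depend on $n$. Write $\mathbb G_n$ for the centered empirical process of the pairs $(X_i,\xi_i)$.

**Entropy and interpolation.** Call a class of functions, possibly depending on $n$, *small* if it is uniformly bounded and its sup-norm metric entropy at every scale $\delta$ is at most $C\delta^{-\kappa}$, for fixed $C$ and $\kappa<2$. Bounded subsets of $C^\gamma(\mathbb T^t)$ or $H^\gamma(\mathbb T^t)$ with $\gamma>t/2$ are small, with $\kappa=t/\gamma$ [8]. Combining nets shows that sums and products of small classes are small. The same holds for compositions if the outer class is uniformly Lipschitz.

For a small class $\mathcal W$,
$$\mathbb E\sup_{w\in\mathcal W}\big(|\mathbb G_nw|+|\mathbb G_n(\xi w)|\big)\le C,
\quad\text{and the left side tends to }0\text{ if }\sup_{\mathcal W}\|w\|\to0. \tag{2}$$
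This follows from [20, Lemma 19.34 and Corollary 19.35], using the brackets $w\pm\delta$ and $\xi w\pm\delta|\xi|$. We also use the Gagliardo–Nirenberg inequality on $\mathcal X$: for integers $k\ge2$,
$$\|\nabla w\|\lesssim\|w\|^{1-1/k}\|w\|_{C^k}^{1/k}. \tag{3}$$

**Localization.** By Assumption 1 we can fix non-integers $\gamma_v$ with
$$t_v/2+3/2<\gamma_v<\alpha_v-t_v/2.$$
In particular $\gamma_v>2$, and $g_v\in C^{\gamma_v}$ almost surely. Let $N=1+\max_v\|g_v\|_{C^{\gamma_v}}$. By Fernique's theorem, every prior moment of $N$ is bounded uniformly in $n$.

Let $Q_v$ be the Fourier projection onto $|k|_\infty\le K^{1/t_v}$. Its rank is $O(K)$. Let $\mathcal S_n$ be the event that every unit satisfies
$$\|g_v\|_{C^{\gamma_v}}\le R,\qquad \|Q_vg_v\|_{H^{\alpha_v}}\le R,\qquad \inf_{\|w\|_{H^{\alpha_v}}\le R}\|g_v-w\|_\infty\le\epsilon,$$
and put $\mathcal A_n=\mathcal S_n\cap\{\|f-f_0\|\le M\epsilon\}$.

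**Lemma 1.** *There are $R$ and $M$ such that, for each fixed $m\ge0$, we have $E_n[N^m1_{\mathcal A_n^c}]\le e^{-K}$ with probability tending to one.*

*Proof.* The law of $\sqrt K g_v$ does not depend on $n$, and its reproducing kernel Hilbert space is $H^{\alpha_v}$. The unit ball of this space has sup-norm entropy $O(\delta^{-1/\rho})$. By [14, Theorem 1.2],
$$-\log\Pi(\|\sqrt Kg_v\|_\infty\le\delta)\lesssim\delta^{-2/(2\rho-1)}.$$
At $\delta=\sqrt K\epsilon$ the right side equals $K$. The Cameron–Martin inequality [21] and Assumption 2 then give $\Pi(\|g_v-g_{0,v}\|_\infty\le\epsilon)\ge e^{-CK}$ within the true architecture.

The true units are uniformly Lipschitz. Induction over the units therefore gives $\Pi(\|f-f_0\|_\infty\le C\epsilon)\ge e^{-C'K}$. On this set, the mean and second moment of the log-likelihood ratio of one observation are $O(\epsilon^2)$. By [11, Lemma 8.1], with probability tending to one,
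$$\int e^{\ell(f)-\ell(f_0)}\,d\Pi\ge e^{-C_0K}. \tag{4}$$

For large $R$, each of the three conditions defining $\mathcal S_n$ fails with prior probability at most $e^{-cR^2K}$. The first bound is Gaussian concentration. The second is a tail bound for a chi-square variable with $O(K)$ degrees of freedom. The third is Borell's inequality [21] combined with the small ball estimate above. By Fubini and Cauchy–Schwarz, we can choose $R$ so that
$$\mathbb E\int_{\mathcal S_n^c}N^me^{\ell(f)-\ell(f_0)}\,d\Pi=\int_{\mathcal S_n^c}N^m\,d\Pi\le C_me^{-(C_0+3)K}.$$

On $\mathcal S_n$ the units are uniformly bounded and Lipschitz, and each ranges over a set with entropy $O(K)$ at scale $3\epsilon$. Hence $f$ ranges over a set with sup-norm entropy $O(K)$ at scale $C\epsilon$. For bounded regression functions, Hellinger distance is equivalent to $L^2(\mu)$ distance.

For large $M$, [11, Theorem 7.1] therefore gives tests with vanishing type I error and with type II error at most $e^{-(C_0+3)K}$ on $\mathcal S_n\setminus\mathcal A_n$. On this set $N\le1+R$. Apply Markov's inequality to the two parts of the posterior numerator, on the event that the test accepts, and divide by (4). ∎

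On $\mathcal A_n$, the chain rule shows that $f$ and $f_0$ are bounded in $C^2$. Thus (3) gives
$$\|\nabla(f-f_0)\|\lesssim\epsilon^{1/2}\quad\text{on }\mathcal A_n. \tag{5}$$
Together with Lemma 1 for $m=0$, this proves Theorem 1. ∎

## Appendix B. Proof of Theorem 2

Decrease $s$ so that $d/2<s<d/2+1/2$. Put
$$T=\sqrt n(\psi(f)-\hat\psi)=\sqrt n\langle a,f-f_0\rangle-\mathbb G_n(\xi a).$$

**Step 1: the vector field.** Given the architecture, write $h=(h_1,\dots,h_r)$ for the first layer and $Q$ for its Fourier projection. Write $g$ for the output unit, $Q'$ for its projection, and $t,\alpha,\gamma$ for its indices. Then
$$f=G\circ h=g\circ H,$$
where $G$ is the network above the first layer and $H$ is the input to the last unit.

Define a vector field $V$ on the units by
$$V_{h_j}=Q(u\cdot\nabla h_j),\qquad V_g=Q'(\varphi\circ g),$$
with all other components zero. Let $D$ denote differentiation along $V$. By the chain rule,
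$$Df=\sum_j(\partial_jG\circ h)\,V_{h_j}+V_g\circ H. \tag{6}$$
The chain rule also gives $\sum_j(\partial_jG\circ h)\,u\cdot\nabla h_j=u\cdot\nabla f$. Using (1), we obtain on $\mathcal X$
$$\begin{aligned}Df-a={}&u\cdot\nabla(f-f_0)+\varphi(f)-\varphi(f_0)\\&-\sum_j(\partial_jG\circ h)\,(I-Q)(u\cdot\nabla h_j)-\big[(I-Q')(\varphi\circ g)\big]\circ H.\end{aligned} \tag{7}$$

**Step 2: integration by parts.** Condition on the architecture and on all Fourier coefficients other than those of $Qh_1,\dots,Qh_r,Q'g$. The remaining coefficients form a finite-dimensional vector. Its prior density is proportional to $\exp(-\frac K2\sum_v\|Q_vg_v\|_{H^{\alpha_v}}^2)$, where the sum runs over these $r+1$ units.

Let $F\in C^1(\mathbb R)$ have $F$ and $F'$ bounded. As functions of the remaining coefficients, $V$, $T$ and $\ell$ are $C^1$, and they and their derivatives grow at most polynomially. Also $e^\ell\le1$. The divergence theorem, followed by integration over the conditioned variables, gives
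$$E_n\big[F'(T)\,DT\big]=E_n\Big[F(T)\Big(-D\ell+K\sum_v\langle g_v,V_v\rangle_{H^{\alpha_v}}-\operatorname{div}V\Big)\Big].$$
The integrands are bounded by polynomials in $N$, which justifies the last integration.

We have $DT=\sqrt n\langle a,Df\rangle$ and $D\ell=\sum_i(Y_i-f(X_i))Df(X_i)$. Dividing by $\sqrt n$ yields
$$E_n\big[F'(T)\langle a,Df\rangle\big]=E_n\big[F(T)(T+R_1+R_2+R_3)\big], \tag{8}$$
where
$$\begin{aligned}
R_1&=\sqrt n\,\langle Df-a,\,f-f_0\rangle,\\
R_2&=\mathbb G_n\big((f-f_0)Df\big)-\mathbb G_n\big(\xi(Df-a)\big),\\
R_3&=n^{-1/2}\Big(K\sum_v\langle g_v,V_v\rangle_{H^{\alpha_v}}-\operatorname{div}V\Big).
\end{aligned}$$
Steps 3–5 bound these terms uniformly on $\mathcal A_n$.

**Step 3: the bias.** The space $H^s$ is an algebra and embeds in $L^\infty$. The gradient $\nabla h_j$ is bounded in a Hölder space of order greater than $d/2+1/2$, hence in $H^s$. So $u\cdot\nabla h_j$ is bounded in $H^s$, and
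$$\|(I-Q)(u\cdot\nabla h_j)\|\lesssim K^{-s/d}.$$
The function $\varphi\circ g$ is bounded in $C^\gamma$. Jackson's theorem and the Lebesgue constant of cubic Fourier sums give
$$\|(I-Q')(\varphi\circ g)\|_\infty\lesssim K^{-\gamma/t}(\log K)^t.$$
The factors $\partial_jG$ are bounded. Hence (5) and (7) imply
$$\|Df-a\|\lesssim K^{-\rho/2}+K^{-s/d}+K^{-\gamma/t}(\log K)^t=o(K^{-1/2}), \tag{9}$$
because $\rho>1$, $s>d/2$ and $\gamma>t/2$. Since $\sqrt n\|f-f_0\|\le M\sqrt K$, we get $R_1=o(1)$. We also get $\langle a,Df\rangle=\sigma^2+o(1)$.

**Step 4: the empirical processes.** The units and their first partial derivatives range over small, uniformly Lipschitz classes, because $\gamma_v-1>\max(1,t_v/2)$. Each $\partial_jG\circ h$ is a sum of products of such derivatives, evaluated at outputs of units. Thus $f$, the coordinates of $H$, and $\partial_jG\circ h$ range over small classes.

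Fourier projections are contractions in Sobolev norms. So $V_{h_j}$ is bounded in $H^s$, and $V_g$ is bounded in $H^{\gamma'}$ for $\gamma'=t/2+3/2$. The latter bound also makes $V_g$ uniformly Lipschitz. By (6), $Df$ ranges over a small class.

The classes of functions $(f-f_0)Df$ and $Df-a$ are therefore small. Their $L^2(\mu)$ radii tend to zero, by the definition of $\mathcal A_n$ and by (9). Now (2) gives $\sup_{\mathcal A_n}|R_2|=o_P(1)$.

**Step 5: the prior.** For the first layer,
$$K\,|\langle h_j,V_{h_j}\rangle_{H^{\rho d}}|\le K\|Qh_j\|_{H^{\rho d}}\|V_{h_j}\|_{H^{\rho d}}\lesssim K^{1+\rho-s/d}=\sqrt n\,K^{1/2-s/d}.$$
In the same way, $K|\langle g,V_g\rangle_{H^\alpha}|\lesssim\sqrt n\,K^{1/2-\gamma'/t}$. Both bounds are $o(\sqrt n)$.

The contribution of $h_j$ to the divergence is
$$\sum_k\int e_k\,u\cdot\nabla e_k=\tfrac12\int u\cdot\nabla\sum_ke_k^2=0,$$
where $k$ runs over the retained frequencies and the integrals are over the torus. The sum of squares is constant because sines and cosines occur in pairs. The contribution of $g$ is $\sum_k\int\varphi'(g)e_k^2=O(K)=o(\sqrt n)$. Hence $R_3=o(1)$.

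**Step 6: conclusion.** On the event $\max_i|\xi_i|\le n$, the quantities $R_1,R_2,R_3$ and $\langle a,Df\rangle$ are bounded everywhere by $Cn^CN^C$. By Lemma 1, their posterior integrals over $\mathcal A_n^c$ tend to zero in probability. Thus (8) gives
$$\big|E_n[\sigma^2F'(T)-TF(T)]\big|\le(\|F\|_\infty+\|F'\|_\infty)\,\Delta_n,$$
where $\Delta_n=o_P(1)$ does not depend on $F$. Taking $F=1$ shows that $E_nT=o_P(1)$.

For continuous $w:\mathbb R\to[0,1]$ and standard normal $Z$, Stein's equation
$$\sigma^2F'(z)-zF(z)=w(z)-\mathbb Ew(\sigma Z)$$
has a $C^1$ solution with $\|F\|_\infty\le\sqrt{\pi/2}/\sigma$ and $\|F'\|_\infty\le2/\sigma^2$ [17, Theorem 3.3.1]. Taking the supremum over $w$ bounds the total variation distance by $C\Delta_n$. ∎

**Proof of Proposition 2.** Lemma 1 holds with the additional unit, whose true value is zero. Take $V_{g_*}=Qa$ and all other components zero. Then $Df=Qa$, $\operatorname{div}V=0$ and $\|Df-a\|\lesssim K^{-s/d}$. Steps 2–6 apply, with the first-layer bound in Step 5. ∎

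## Appendix C. Proof of Proposition 1

Put $\nu=\beta-1$, decreased if necessary to a non-integer greater than $d/2$. Then $\nu>1$. Fix $s\in(d/2,\nu)$, so that $C^\nu\subset H^s$.

*Case 1.* Choose a smooth positive function $\zeta$ with $\zeta(z)=z$ for $z\ge c^2$. The field $u=a\nabla f_0/\zeta(|\nabla f_0|^2)$ solves (1) with $\varphi=0$, and has the required bound in $C^\nu$.

*Case 2.* The critical points in $\mathcal X$ are isolated, hence finite in number. Their values are distinct, so we can choose $\varphi$ such that $a_1=a-\varphi\circ f_0$ vanishes at all of them. By a partition of unity, it suffices to solve $u\cdot\nabla f_0=a_1$ near each point of $\mathcal X$. Near a regular point, take $u=a_1\nabla f_0/|\nabla f_0|^2$.

Now place a critical point at the origin. The Taylor polynomials of degree $\lfloor\nu\rfloor$ of $\nabla f_0$ and $a_1$ vanish there. They can be written as $L(x)x$ and $p(x)\cdot x$, where $L$ is a polynomial matrix with $L(0)$ invertible and $p$ is a polynomial vector.

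The field $u_0=L^{-\top}p$ is smooth near the origin and satisfies $u_0\cdot Lx=p\cdot x$. Therefore $a_2=a_1-u_0\cdot\nabla f_0$ belongs to $C^\nu$ and has zero Taylor polynomial of degree $\lfloor\nu\rfloor$. Away from the origin, set
$$u_1=a_2\nabla f_0/|\nabla f_0|^2.$$

On the annulus $1/2\le|y|\le2$, the function $a_2(\delta y)$ has $C^\nu$ norm $O(\delta^\nu)$. For small $\delta$, the field $\delta^{-1}\nabla f_0(\delta y)$ is bounded in $C^\nu$ and bounded away from zero. So $u_1(\delta y)$ has $C^\nu$ norm $O(\delta^{\nu-1})$.

In a smooth dyadic partition of unity, the piece of $u_1$ at radius $\delta$ thus has $H^s$ norm $O(\delta^{\nu-1+d/2-s})$. The exponent is positive because $d\ge2$ and $s<\nu$, so the pieces are summable in $H^s$. The field $u_0+u_1$ solves the equation away from the origin, and at the origin both sides vanish. ∎

## Appendix D. Multivariate BvM Theorem

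**Theorem 4 (Joint BvM).** *Fix $f_0$ and functionals $\psi_1,\dots,\psi_m$. Suppose that, on bounded subsets of $C^2$,*
$$|\psi_j(f)-\psi_j(f_0)-\langle a_j,f-f_0\rangle|\lesssim\|f-f_0\|^2,$$
*where each $a_j$ satisfies (1) with $\varphi\in C_c^\infty(\mathbb R)$ and $u\in H^s$, $s>d/2$. Let $\hat\psi_j=\psi_j(f_0)+n^{-1}\sum_i\xi_ia_j(X_i)$. Then the posterior law of $\big(\sqrt n(\psi_j(f)-\hat\psi_j)\big)_{j\le m}$ converges weakly, in probability, to the centered normal law with covariances $\langle a_j,a_k\rangle$.*

*Proof.* On $\mathcal A_n$ the remainders are $O(\epsilon^2)=o(n^{-1/2})$, so we may assume that the functionals are linear. Equation (1) is linear in $(a,u,\varphi)$. Hence Theorem 2 applies to every linear combination of the $a_j$ with nonzero norm, and a combination with zero norm contributes zero almost surely. The posterior characteristic function therefore converges in probability at each point. By Fubini, every subsequence has a further subsequence along which, almost surely, it converges at almost every point. This implies weak convergence. ∎

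## Appendix E. Proof of Theorem 3

**The construction.** The hypotheses imply $d\ge4$. Fix a nonzero $b_1\in C_c^\infty(-1,1)$ and set $b(x)=b_1(x_1)\cos x_2$. Fix $\iota\in C^\infty(\mathbb T)$ with $\iota(z)=z$ on $[-2,2]$. Since $(\beta-1)/d<1/2$, we can choose $0<\eta<1/(10d)$ such that
$$(1+\eta)\big(\rho+(\beta-1)/d\big)<\rho+1/2. \tag{10}$$
Define
$$\omega=\lceil K^{(1+\eta)/d}\rceil,\qquad A=\omega^{1-\beta},\qquad B=\omega^{-\rho d}\asymp\epsilon^{1+\eta},$$
$$h_0(x)=\iota(x_1)+B\,b(x)\sin\omega x_1,\qquad g_0(z)=\iota(z)-A\omega^{-1}\cos\omega z,\qquad f_0=g_0\circ h_0.$$

Then $h_0$ is bounded in $H^{\rho d}$ and in $C^\beta$. Since $\rho\le\beta$, the function $g_0$ is bounded in $H^\rho$ and in $C^\beta$. On $\mathcal X$,
$$f_0=g_0(x_1)+(1+O(A))\,B\,b\sin\omega x_1,\qquad \partial_1f_0=1+A\sin\omega x_1+O(B\omega). \tag{11}$$
So $f_0$ has the stated properties. By (10), $AB\ge n^{-1/2+2c}$ for some $c>0$ and all large $n$.

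In Lemma 1 we choose the Hölder exponent of the first unit greater than $2d$. This is possible because $\rho d-d/2>2d$. Below, $o_P$ and $O_P$ refer to the joint law of the data and a posterior draw.

**Step 1: reduction to one oscillating coefficient.** Let $J(f)=\langle b\sin\omega x_1,f\rangle$. Since $\cos x_2$ has mean zero, (11) gives
$$J(f_0)=B\big(\|b\|^2/2+o(1)\big).$$
Apply Theorem 2 with $u=(b,0,\dots,0)$ and $\varphi=0$. It gives $\langle b\,\partial_1f_0,f-f_0\rangle=O_P(n^{-1/2})$. Substituting (11),
$$\langle b,f-f_0\rangle=A\big(J(f_0)-J(f)\big)+O_P(B\omega\epsilon+n^{-1/2}).$$
The error is $o_P(AB)$, by (10) and because $\omega^\beta\epsilon\to0$. It therefore suffices to prove
$$J(f)=o_P(B), \tag{12}$$
for then $\langle b,f-f_0\rangle=AB(\|b\|^2/2+o_P(1))$.

**Step 2: from $f$ to the hidden unit.** We work on $\mathcal A_n$. There $f-f_0$ is bounded in $C^2$ and tends to zero in $L^2(\mu)$, so it tends to zero in $C^1(\mathcal X)$, uniformly over $\mathcal A_n$. Hence, for large $n$,
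$$g'(h)\,\partial_1h=\partial_1f\ge1/2\quad\text{on }\mathcal X.$$
Both factors are bounded. Each is therefore bounded away from zero, and has constant sign because $\mathcal X$ is connected. In particular, $|h(x)-h(x')|\lesssim|f(x)-f(x')|$ on $\mathcal X$.

Let $\bar h(x_1)$ be the average of $h$ over $x_2,\dots,x_d$. Then $|\bar h'|$ is bounded away from zero on $[-1,1]$. Apply the last inequality to pairs of points with the same first coordinate, and use $\|f-g_0(x_1)\|\lesssim\epsilon$. Together with (3) for $k=2d$, this gives
$$\|h-\bar h\|\lesssim\epsilon,\qquad\|\nabla(h-\bar h)\|\lesssim\epsilon^{1-1/(2d)}. \tag{13}$$

We have $B\omega\le A\le K^{-(\rho-1)/d}\le\epsilon^{3/(5d)}$. So (5), (11) and (13) imply
$$\Big\|\frac{\partial_1f}{\partial_1h}-\frac1{\bar h'}\Big\|\lesssim\epsilon^{3/(5d)}.$$
Since $f=g\circ h$, we have $\partial_2f=(\partial_1f/\partial_1h)\,\partial_2h$. Also $\partial_2h=\partial_2(h-\bar h)$. Integrate by parts in $x_2$, replace the quotient by $1/\bar h'$ using Cauchy–Schwarz, and integrate by parts again:
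$$J(f)=-\langle b_1\sin\omega x_1\,\sin x_2,\ \partial_2f\rangle=\frac12\int_{-1}^1w(x_1)q(x_1)\,dx_1+O\big(\epsilon^{1+1/(10d)}\big). \tag{14}$$
Here $w=(b_1/\bar h')\sin\omega x_1$, extended by zero to $\mathbb T$, and $q(x_1)$ is the average of $h\cos x_2$ over $x_2,\dots,x_d$. The error in (14) is $o(B)$. The function $q$ is bounded on $\mathbb T$, and (13) gives $\|q\|_{L^2[-1,1]}\lesssim\epsilon$.

**Step 3: low frequencies.** Let $\chi:\mathbb R\to[0,1]$ be smooth and even, equal to one on $[-1/4,1/4]$, and supported in $[-1/2,1/2]$. Let $\Lambda$ be the Fourier multiplier $\chi(k/\omega)$ on $\mathbb T$. Then
$$\int_{\mathbb T}wq=\int_{\mathbb T}(\Lambda w)\,q+\int_{\mathbb T}w\,(I-\Lambda)q.$$

Only frequencies of $b_1/\bar h'$ of modulus at least $\omega/2$ contribute to $\Lambda w$. That function is bounded in $C^d$, so $\|\Lambda w\|_{L^2(\mathbb T)}\lesssim\omega^{-d}\le K^{-1}$. Moreover, the kernel of $\Lambda$ decays rapidly and $w$ is supported in a fixed compact subset of $(-1,1)$. Hence $\Lambda w=O(\omega^{-m})$ outside $[-1,1]$ for every $m$.

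The first integral on the right is thus $O(\epsilon/K+\omega^{-m})$. This is $o(B)$ for large $m$, because $\eta<1/\rho$. We conclude that on $\mathcal A_n$,
$$|J(f)|\lesssim\|(I-\Lambda)q\|_{L^2(\mathbb T)}+o(B). \tag{15}$$

**Step 4: high frequencies.** Let $(\phi_j)$ enumerate the orthonormal functions
$$2\cos kx_1\cos x_2,\qquad 2\sin kx_1\cos x_2,\qquad k>\omega/4,$$
and let $\theta_j$ be the corresponding coefficients of $h$. Then $\|(I-\Lambda)q\|_{L^2(\mathbb T)}^2\lesssim\sum_j\theta_j^2$.

The $\phi_j$ are eigenfunctions of the prior covariance of $h$, with eigenvalues $\lambda_j=K^{-1}(2+k^2)^{-\rho d}$. Therefore
$$\max_j\lambda_j\lesssim B^2/K,\qquad\sum_j\lambda_j\lesssim\omega B^2/K=o(B^2).$$
Write $\ell_j=\partial\ell/\partial\theta_j$. Gaussian integration by parts gives $E_n\theta_j^2=\lambda_j+\lambda_jE_n[\theta_j\ell_j]$. Using $2\lambda_j\theta_j\ell_j\le\theta_j^2+\lambda_j^2\ell_j^2$ and summing,
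$$E_n\sum_j\theta_j^2\le2\sum_j\lambda_j+E_n\sum_j\lambda_j^2\ell_j^2. \tag{16}$$

The derivative of the log-likelihood is
$$\ell_j=n\big\langle(f_0-f)\,g'(h),\phi_j\big\rangle+\sqrt n\,\mathbb G_n\big((\xi+f_0-f)\,g'(h)\,\phi_j\big).$$
Let $U_j$ be the supremum over $\mathcal A_n$ of the absolute value of this empirical process. The $\phi_j$ are uniformly bounded, so (2) gives $\mathbb EU_j\le C$ for all $j$. By Bessel's inequality and the triangle inequality,
$$\sup_{\mathcal A_n}\Big(\sum_j\lambda_j^2\ell_j^2\Big)^{1/2}\lesssim\frac{B^2}{K}\,n\epsilon+\sqrt n\sum_j\lambda_jU_j=O_P\Big(\frac{B^2}{\epsilon}\Big(1+\frac{\omega}{\sqrt K}\Big)\Big).$$
This is $o_P(B)$, because $B=o(\epsilon)$ and, as $d\ge4$, $\omega=o(\sqrt K)$.

Off $\mathcal A_n$, we have $|\ell_j|\lesssim nN(N+\max_i|\xi_i|)$ uniformly in $j$. Lemma 1 shows that this part of (16) is also $o_P(B^2)$. Thus $E_n\sum_j\theta_j^2=o_P(B^2)$. Markov's inequality and (15) give (12), which completes the proof. ∎
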